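# Smooth Sensitivity for Covariance Matrices and its Application to Instance-Optimal Gaussian Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how little noise makes an algorithm with Gaussian output differentially private (DP) when the noise covariance may depend on the database. This includes the release of any vector-valued statistic. In one dimension, smooth sensitivity gives the smallest slowly varying noise level on all databases at once. Covariance matrices have no such minimum.

> *Can one mechanism use, on every database, nearly the best noise covariance for that database?*

We determine when it can, up to logarithmic factors. Call a rule for choosing the covariance *β-smooth* if the relative log-eigenvalues of neighboring covariances have $\ell_1$ norm at most $\beta$. For $\beta=\varepsilon^2/\mathrm{polylog}(d/\delta)$, we give one $(\varepsilon,\delta)$-DP mechanism whose mean squared error, on every database, is within $O(\log d)$ of that of every β-smooth rule that covers the local sensitivity. This includes rules designed for that database. An application is ridge and Gaussian process regression with nearly optimal noise and private covariates.

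We also show that $\varepsilon^2$ is the right threshold. Above it, every DP mechanism can be forced to lose a factor $\tilde\Omega(\beta/\varepsilon^2)$. Against all private Gaussian mechanisms, the unavoidable loss is $\tilde\Omega(d^{1/3})$.

## 1 Introduction

A database is a multiset of records. Two databases are neighbors, written $D\sim D'$, if they differ by adding or removing one record. For random variables $X,Y$, let
$$\delta_{X,Y}(\varepsilon)=\sup_{\mathcal S}\big(\Pr[X\in\mathcal S]-e^\varepsilon\Pr[Y\in\mathcal S]\big).$$
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ whenever $D\sim D'$.

Wei, Lu, Magdon-Ismail and Zikas [1] study algorithms whose output is $\mathcal N(\mu(D),\Sigma_0(D))$ in $\mathbb R^d$. Their NDIS lemma computes $\delta_{X,Y}$ for any two Gaussians. They use it to *lift* such an algorithm to a DP mechanism by enlarging its covariance. The added noise is spherical and calibrated to the worst database.

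This can be wasteful in two ways. The actual database may be much less sensitive than the worst one. It may also be sensitive in only a few directions, in which case spherical noise loses a factor of up to $d$. Those directions depend on the data, so shaping the noise to them leaks information.

For $d=1$, Nissim, Raskhodnikova and Smith [2] found a canonical solution. Any slowly varying upper bound on the local sensitivity is a safe noise level. The pointwise minimum of all such bounds is again such a bound, called the *smooth sensitivity*.

This argument fails for matrices, because the Loewner order is not a lattice. One can instead choose privately among $N$ covariance rules with the exponential mechanism [3]. That costs a factor $\log N$ in smoothness, and there may be a different best rule for every database.

**Q1.** *Is there one mechanism that matches all slowly varying covariance rules, on all databases, in any dimension?*

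Privacy itself lets a single rule vary fairly quickly, so we also ask about the limits of such a result.

**Q2.** *How slowly must the rules vary? Can one mechanism match all private lifts?*

### 1.1 Our Contributions

We answer Q1 positively and locate the threshold in Q2.

**A selection lemma.** From an arbitrary set of covariance matrices we construct one matrix whose trace is within $O(\log d)$ of the smallest in the set (Lemma 1). If the set moves by $\beta$ in relative trace norm, the constructed matrix moves by $O(\sqrt\beta\log d)$ in relative Frobenius norm, which is the norm that governs privacy. Neither bound depends on the size of the set.

**An instance-optimal wrapper.** We define a matrix smooth sensitivity $\mathsf{SS}_\beta(D)$ as the smallest error at $D$ of any β-smooth rule. Theorem 1 gives a DP mechanism with error $O(\log d)\cdot\mathsf{SS}_\beta(D)$ at every $D$, for
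$$\beta=\Theta\big(\varepsilon^2/(\log d\,\log(1/\delta))^2\big).$$
Neighboring covariances need not be Loewner-comparable.

**Regression.** Theorem 2 releases $d$ ridge or Gaussian process predictions, protecting both covariates and labels. The required ridge is $\mathrm{polylog}(d/\delta)/\varepsilon^2$. On every database with bounded predictions, the error is within $O(\log d)$ of that of every private lift.

**A matching lower bound.** Theorem 3 applies to all DP mechanisms, including biased and non-Gaussian ones. It shows that the threshold $\beta\approx\varepsilon^2$ is optimal up to logarithmic factors. It also shows that no mechanism matches all private lifts within a factor $\tilde o(d^{1/3})$.

**Limitations.** Our results concern squared Euclidean error, and we do not know whether the factor $\log d$ is necessary. The general mechanism is not claimed to be efficient. In an important special case, which includes the regression application, it reduces to convex programs. The hard instances use a very large finite universe.

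## 2 Related Work

**Smooth sensitivity and instance optimality.** The multivariate mechanisms of [2] adapt the scale of a fixed noise shape. Bun and Steinke [4] sharpened the scalar noise distributions. Asi and Duchi [5] compare inverse-sensitivity mechanisms with unbiased mechanisms on each instance. We adapt the whole covariance and compete with arbitrary smooth covariance rules.

**Optimal fixed covariance.** When the set of sensitivity vectors is public, the best Gaussian noise comes from an enclosing ellipsoid [6,7]. Nikolov and Tang [7] prove such noise nearly optimal for unbiased mean estimation. Smith et al. [8] optimize the ellipsoid for Gaussian process regression with public covariates. In our setting the set to be enclosed is private. Mahpud, Omer and Sheffet [9] privately release a John ellipsoid, whereas our ellipsoid stays hidden.

**Data-dependent covariance.** The privacy of sampling from a stable hidden covariance underlies work on random projection [10], Gaussian estimation [11,12] and posterior sampling [13]. Eliáš et al. [14] stabilize the solution of a semidefinite program with a log-determinant term and then sample from it; see also [15]. Proposition 2 uses their idea. Each of these works constructs a stable covariance for a particular problem. From [1] we use only the NDIS identity and the triangle inequality.

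**Lower-bound techniques.** Homology covers of large girth were used in coarse geometry by Arzhantseva, Guentner and Špakula [16] and by Ostrovskii [17]. We borrow that construction. Our final step, which forces the noise to correlate with the data, is in the spirit of fingerprinting [18].

## 3 Preliminaries

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/10$. The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb P$ for the positive definite $d\times d$ matrices. We use the triangle inequality
$$\delta_{X,Z}(\varepsilon_1+\varepsilon_2)\le\delta_{X,Y}(\varepsilon_1)+e^{\varepsilon_1}\delta_{Y,Z}(\varepsilon_2).$$

Let $\sigma$ be the smallest standard deviation for which the Gaussian mechanism with sensitivity one is $(\varepsilon,\delta)$-DP [19]. It satisfies $\sigma^2\le C\ln(1/\delta)/\varepsilon^2$.

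### 3.1 The geometry of covariance matrices

For $A,B\in\mathbb P$, let $\mathsf d_p(A,B)$ be the $\ell_p$ norm of the log-eigenvalues of $A^{-1}B$. The geometric mean is
$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$
A closed set is *geodesically convex* if it is closed under $\#$.

**Fact 1** ([20,21]). *Let $p\in\{1,2\}$.*

1. *$\mathsf d_p$ is a metric, invariant under inversion and congruence.*
2. *$\mathsf d_p(A\#B,A'\#B')\le\frac12\mathsf d_p(A,A')+\frac12\mathsf d_p(B,B')$.*
3. *$A\#B\preceq\frac12(A+B)$ and $(A\#B)^{-1}\preceq\frac12(A^{-1}+B^{-1})$.*
4. *A nonempty closed geodesically convex set has a unique $\mathsf d_2$-nearest point $X$ to any $A$. Every $Y$ in the set satisfies $\mathsf d_2(A,Y)^2\ge\mathsf d_2(A,X)^2+\mathsf d_2(X,Y)^2$.*
5. *If $L$ has full row rank, then $\mathsf d_p(LAL^\top,LBL^\top)\le\mathsf d_p(A,B)$.*

Item 5 follows from Cauchy interlacing. Applied to block-diagonal matrices, it gives
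$$\mathsf d_p\Big(\sum_jA_j,\sum_jB_j\Big)^p\le\sum_j\mathsf d_p(A_j,B_j)^p.\tag{1}$$
In particular, adding the same positive semidefinite matrix to $A$ and $B$ does not increase their distance.

Define $A\vee B$ by diagonalizing both matrices with one congruence and taking the entrywise maximum. Then $A\vee B\succeq A,B$, and
$$\mathsf d_1(A,B)=2\ln\det(A\vee B)-\ln\det A-\ln\det B.\tag{2}$$

### 3.2 Lifts and matrix smooth sensitivity

Fix an algorithm with output $\mathcal N(\mu(D),\Sigma_0(D))$. We allow $\Sigma_0=0$, which is the case of a deterministic statistic. A *lift* outputs $\mathcal N(\mu(D),\Sigma(D))$, where $\Sigma(D)\in\mathbb P$ and $\Sigma(D)\succeq\Sigma_0(D)$.

The *error* of a mechanism at $D$ is $\mathbb E\|\mathcal M(D)-\mu(D)\|^2$. For a lift it equals $\operatorname{tr}\Sigma(D)$.

A matrix $S\in\mathbb P$ *covers* a set $K$ if $v^\top S^{-1}v\le1$ for all $v\in K$. The local sensitivity set is
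$$K(D)=\{\sigma(\mu(D')-\mu(D)):D'\sim D\}\cup\{\Sigma_0(D)^{1/2}u:\|u\|\le1\}.$$

The next proposition collects standard calculations in the form we need. Put $\eta=\varepsilon/(20\ln(4/\delta))$.

**Proposition 1 (Privacy of lifts; proof in Appendix A.1).**

*(a) In every $(\varepsilon,\delta)$-DP lift, $\Sigma(D)$ covers $K(D)$.*

*(b) If $A$ covers $\{\sigma(a-a')\}$, then $\delta_{\mathcal N(a,16A),\mathcal N(a',16A)}(\varepsilon/4)\le\delta/4$.*

*(c) If $\mathsf d_2(A,B)\le\eta$, then $\delta_{\mathcal N(a,A),\mathcal N(a,B)}(\varepsilon/4)\le\delta/4$.*

**Definition 1 (Matrix smooth sensitivity).** A *β-smooth bound* is a map $D\mapsto S(D)\in\mathbb P$ such that $S(D)$ covers $K(D)$, and $\mathsf d_1(S(D),S(D'))\le\beta$ whenever $D\sim D'$. Set
$$\mathsf{SS}_\beta(D)=\inf\{\operatorname{tr}S(D):S\text{ is a }\beta\text{-smooth bound}\}.$$

The infimum is taken separately at each $D$. For a scalar statistic, it is $\sigma^2$ times the square of the $(\beta/2)$-smooth sensitivity of [2]. For Loewner-comparable matrices, $\mathsf d_1$ is the log-determinant change that the parameter $\nu$ of [1] bounds.

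## 4 The Selection Lemma

Two sets $\mathcal C,\mathcal C'\subseteq\mathbb P$ are *β-close* if every member of either is within $\mathsf d_1$-distance $\beta$ of a member of the other.

Fix a nonempty $\mathcal C\subseteq\mathbb P$, a scale $T>0$ and an integer $J\ge1$. For integers $j$, put $s_j=Te^{-j}$. For $1\le j\le J$, let $\mathcal C_j$ be the smallest closed geodesically convex set containing
$$\{(S^{-1}+I/T)^{-1}+s_jI:\ S\in\mathcal C\}.$$
Let $X_j$ be the point of $\mathcal C_j$ nearest to $s_jI$ in $\mathsf d_2$. Define
$$\mathsf{Sel}(\mathcal C,T)=2J\Big(\sum_{j=1}^JX_j^{-1}\Big)^{-1}.$$

**Lemma 1 (Selection lemma; proof in Appendix A.2).**

1. ***Covering.** If every member of $\mathcal C$ covers $K$, and $\|v\|^2\le T$ on $K$, then $\mathsf{Sel}(\mathcal C,T)$ covers $K$.*
2. ***Size.** For every $S\in\mathcal C$, $\operatorname{tr}\mathsf{Sel}(\mathcal C,T)\le CJ(\operatorname{tr}S+dTe^{-J})$.*
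3. ***Stability.** If $\mathcal C,\mathcal C'$ are β-close and $\beta\le1/10$, then*
$$\mathsf d_2\big(\mathsf{Sel}(\mathcal C,T),\mathsf{Sel}(\mathcal C',T)\big)\le4J\sqrt\beta.$$

Minimizing the trace directly would be unstable, since the trace barely sees small eigenvalues while privacy weighs all of them equally. We therefore solve one problem per scale.

The matrix $X_j$ has few eigenvalues much above $s_j$. It is stable because its objective is Lipschitz in $\mathsf d_1$ and strongly convex in $\mathsf d_2$. No single $X_j$ need have small trace, but their harmonic mean inherits the eigenvalue counts of all of them.

### 4.1 Computation by determinant maximization

**Proposition 2 (Proof in Appendix A.3).** *Restrict to compact sets $\mathcal C$ for which*
$$\mathcal Q=\{Q\succ0:Q\preceq S^{-1}\text{ for some }S\in\mathcal C\}$$
*is convex in the ordinary sense. Let $Q_j$ maximize $\ln\det Q$ over $Q\in\mathcal Q$ with $Q\preceq I/s_j$. Then Lemma 1 also holds for*
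$$\mathsf{Sel}(\mathcal C,T)=2J\Big(I/T+\sum_{j=1}^JQ_j\Big)^{-1}.$$

## 5 Instance-Optimal DP Mechanisms via Selection

### 5.1 Construction

For the application, we let the competing rules share a scalar factor.

**Definition 2.** A *β-smooth family* assigns to each $D$ a nonempty set $\mathcal C(D)\subseteq\mathbb P$ and a number $r(D)>0$, subject to two conditions.

- For every $S\in\mathcal C(D)$, the matrix $r(D)^2S$ covers $K(D)$.
- For $D\sim D'$, the sets $\mathcal C(D),\mathcal C(D')$ are β-close and $|\ln r(D)-\ln r(D')|\le\beta$.

Write $T(D)=\inf_{S\in\mathcal C(D)}\operatorname{tr}S$. We assume $T(D)>0$, since otherwise the algorithm's output is a constant.

> **Mechanism $\mathcal M_{\mathsf{Sel}}$.** Input: a database $D$.
>
> 1. Draw independent $\zeta_1,\zeta_2\in[0,1]$ with density proportional to $\exp(-\frac{\varepsilon}{8\beta}|\zeta-\frac12|)$. Set $\hat T=e^{\zeta_1}T(D)$ and $\hat r=e^{\zeta_2}r(D)$.
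> 2. Compute $\Sigma=16\,\hat r^2\,\mathsf{Sel}(\mathcal C(D),\hat T)$.
> 3. Run the algorithm and add independent noise $\mathcal N(0,\Sigma-\Sigma_0(D))$.

### 5.2 Privacy and utility analysis

**Theorem 1 (Proof in Appendix B.1).** *Let $J=\lceil\ln d\rceil+1$ and*
$$\beta=\Big(\frac{\varepsilon}{80J\ln(4/\delta)}\Big)^2.\tag{3}$$
*For every β-smooth family, $\mathcal M_{\mathsf{Sel}}$ is $(\varepsilon,\delta)$-DP, has mean $\mu(D)$, and has error at most $CJ\,r(D)^2T(D)$.*

*In particular, if a β-smooth bound exists, there is one $(\varepsilon,\delta)$-DP mechanism with*
$$\mathbb E\|\mathcal M(D)-\mu(D)\|^2\le C\ln(2d)\,\mathsf{SS}_\beta(D)\qquad\text{for every }D.$$

*Suppose also that a public $T$ bounds $\|v\|^2$ on every $K(D)$. Then for any $J\ge1$, with $\beta$ given by (3), there is an exactly Gaussian $(\varepsilon,\delta)$-DP lift with error at most $CJ(\mathsf{SS}_\beta(D)+dTe^{-J})$ at every $D$.*

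Two examples show what the benchmark includes.

- **The additive-noise mechanisms of [1].** Suppose a fixed matrix $N$ gives Loewner-comparable NDIS sensitivity with mean parameter at most $1/\sigma$ and $\nu\le\beta$. Then $\Sigma_0+N$ is a β-smooth bound. Theorem 1 competes with the best such $N$, chosen separately for each database.
- **Directional smooth sensitivity.** Let $\Sigma_0=0$. Suppose that, for every $u$, $\sqrt{u^\top Su}$ is at least $\sigma$ times the $\frac\beta{2d}$-smooth sensitivity of $\langle u,\mu\rangle$ at $D$. Then $D'\mapsto e^{\beta\|D-D'\|_1/d}S$ is a β-smooth bound, where databases are viewed as histograms. Hence $\mathsf{SS}_\beta(D)\le\operatorname{tr}S$.

The second example pays a factor $d$ in the rate because it enlarges all directions together. Rules that change by low-rank updates do not pay it, as the next application shows.

### 5.3 Application

Let $\mathcal X$ be a finite spanning subset of the unit ball of $\mathbb R^h$. Records are pairs $(x,y)\in\mathcal X\times[-1,1]$. For a public $\Psi\in\mathbb R^{d\times h}$ of full row rank, put
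$$H_D=\lambda I+\sum_ix_ix_i^\top,\qquad\theta_D=H_D^{-1}\sum_iy_ix_i,\qquad\mu(D)=\Psi\theta_D.$$
This covers ridge coefficients. It also covers Gaussian process posterior means at $d$ test points, for a kernel with diagonal at most one on a finite domain.

Let $a(D)=1+\max_{x\in\mathcal X}|x^\top\theta_D|$. Let $\Gamma(D)$ be the infimum of $\operatorname{tr}S$ over all $S$ covering $\Psi H_D^{-1}\mathcal X$.

**Theorem 2 (Proof in Appendix B.2).** *Let $\lambda\ge8/\beta$, with $J=\lceil\ln d\rceil+1$ and $\beta$ as in (3). Every $(\varepsilon,\delta)$-DP lift of $\mu$ has error at least $\sigma^2\Gamma(D)/4$ at every $D$. One $(\varepsilon,\delta)$-DP mechanism has error at most*
$$C\ln(2d)\,a(D)^2\sigma^2\Gamma(D)$$
*at every $D$. It solves $O(\ln 2d)$ semidefinite or determinant-maximization programs of size polynomial in $h$ and $|\mathcal X|$.*

## 6 The Limits of Instance Optimality

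**Theorem 3 (Proof in Appendix C).** *Let $d\ge C$ and $\delta\le\varepsilon^2/1000$. Let $k,t\ge1$ be integers with $(k+t)\ln d\le d$. There are a finite universe, a statistic $\mu$ with values in $\mathbb R^d$, and a finite set $\mathcal V$ of databases with the following properties.*

1. *For each $D_0\in\mathcal V$ there is a map $S$ such that $S(D)$ covers $K(D)$ for all $D$, and $\operatorname{tr}S(D_0)\le C\sigma^2k$. For all $D\sim D'$,*
$$\mathsf d_1(S(D),S(D'))\le Ck/t,\qquad\mathsf d_2(S(D),S(D'))\le C\sqrt k/t.$$
2. *Every $(\varepsilon,\delta)$-DP mechanism has, at some $D_0\in\mathcal V$, error at least*
$$c\,\frac k{\varepsilon^2}\min\Big\{\frac dk,\ \frac k{t\varepsilon^2}\Big\}.$$

**Corollary 1.** *Let $\delta\le\varepsilon^2/1000$.*

*(a) Let $\beta>0$, and let $d$ exceed a fixed polynomial in $\beta$, $1/\beta$ and $1/\varepsilon$. For some statistic, every $(\varepsilon,\delta)$-DP mechanism has error at least*
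$$\frac{c\,\beta}{\varepsilon^2\ln(1/\delta)}\,\mathsf{SS}_\beta(D)$$
*at some $D$.*

*(b) Let $d$ exceed a fixed polynomial in $\ln(1/\delta)/\varepsilon$. For some statistic, every $(\varepsilon,\delta)$-DP mechanism is worse at some database, by a factor $c\,d^{1/3}/\ln^2(1/\delta)$, than an $(\varepsilon,\delta)$-DP lift.*

*Proof.* For (a), take $k=\lceil\beta\rceil$ and $t=\lceil Ck/\beta\rceil$. For (b), take $k=\lceil d^{2/3}\rceil$ and $t=\lceil C\sqrt k/\eta\rceil$. The lift with covariance $16S$ is then private by Proposition 1. In both cases use $\sigma^2\varepsilon^2\le C\ln(1/\delta)$. ∎

In the construction, the sensitive directions drift like a random walk along a graph of databases that is locally a tree. A rule designed for $D_0$ can average these directions along the path back to $D_0$, which cancels most of the movement. A mechanism that must be accurate everywhere has no preferred root. After averaging, it must follow every step of the walk, and privacy forbids this.

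## A Missing Proofs for the Preliminaries and the Selection Lemma

### A.1 Proof of Proposition 1

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For unit-variance Gaussians at distance $\Delta$, the divergence is [19]
$$g(\varepsilon,\Delta)=\Phi\Big(\frac\Delta2-\frac\varepsilon\Delta\Big)-e^\varepsilon\Phi\Big(-\frac\Delta2-\frac\varepsilon\Delta\Big)=\int_0^\Delta\varphi\Big(\frac\varepsilon x-\frac x2\Big)dx.$$
The second equality follows by differentiation.

Fix $\Delta=1/\sigma$, so that $g(\varepsilon,\Delta)=\delta$. For standard normal $Z$, concavity gives
$$g(\varepsilon,\sqrt{2\varepsilon})=\mathbb E(1-e^{-\sqrt{2\varepsilon}Z})_+\ge\sqrt\varepsilon\,(1-e^{-\sqrt2})\Pr[Z\ge1]>\delta.$$
Hence $\Delta^2\le2\varepsilon$.

**(a)** Project the outputs on two neighbors onto any direction. After an affine change, their laws are $\mathcal N(0,1)$ and $\mathcal N(a,s^2)$ in some order, with $a\ge0$ and $s\ge1$. Let $b=\varepsilon/\Delta+\Delta/2\ge\Delta$. If $a>\Delta$, the event $(b,\infty)$ gives divergence greater than
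$$\Phi(\Delta-b)-e^\varepsilon\Phi(-b)=\delta.$$
Thus $\sigma^2\langle u,\mu(D')-\mu(D)\rangle^2\le u^\top\Sigma(D)u$ for all $u$. Together with $\Sigma(D)\succeq\Sigma_0(D)$, this proves (a).

**(b)** Since $\varepsilon/x\ge x/2$ on $(0,\Delta]$,
$$g(\varepsilon/4,\Delta/4)=\tfrac14\int_0^\Delta\varphi(\varepsilon/x-x/8)\,dx\le\delta/4.$$

**(c)** Let $\ell_i$ be the log-eigenvalues of $B^{-1}A$. The NDIS identity expresses the divergence as $\mathbb E(1-e^{\varepsilon/4-L})_+$, where
$$L=\tfrac12\sum_i\big((e^{\ell_i}-1)Z_i^2-\ell_i\big).$$
For real coefficients $w_i$, the standard Gaussian quadratic tail bound [22] is
$$\Pr\Big[\sum_iw_i(Z_i^2-1)>2\|w\|_2\sqrt x+2\|w\|_\infty x\Big]\le e^{-x}.$$
Here $|e^{\ell_i}-1|\le2|\ell_i|$ and $e^{\ell_i}-1-\ell_i\le\ell_i^2$. Take $x=\ln(4/\delta)$. Except with probability $\delta/4$,
$$L\le\eta^2/2+2\eta\sqrt x+2\eta x\le5\eta x=\varepsilon/4.\qquad∎$$

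### A.2 Proof of Lemma 1

The set $\mathcal C_j$ is the closure of the iterated geometric means of its generators. By Fact 1.3, all its members satisfy $s_jI\preceq X\preceq2TI$. In particular, it is compact.

**Covering.** For $v\in K$, each generator $X$ satisfies
$$v^\top X^{-1}v\le v^\top S^{-1}v+\|v\|^2/T\le2.$$
Fact 1.3 extends this bound to $\mathcal C_j$. Summing over $j$ proves the claim.

**Size.** On $\mathcal C_j$, put
$$F_j(X)=\mathsf d_2(s_jI,X)^2=\sum_i\ln^2(\lambda_i(X)/s_j).$$
Let $\bar X=(\sum_jX_j^{-1})^{-1}$, and let $n_j$ count its eigenvalues above $s_{j-1}=es_j$. Since $\bar X\preceq X_j$, and $X_j$ minimizes $F_j$,
$$n_j\le F_j(X_j)\le\sum_i\ln^2\big(1+\lambda_i(S)/s_j\big).$$
All eigenvalues of $\bar X$ are at most $2T<s_{-1}$. Therefore
$$\operatorname{tr}\bar X\le d\,s_{J-1}+\sum_{j=1}^Js_{j-2}\,n_j.\tag{4}$$

For $x>0$ we have $x^{-1}\ln^2(1+x)\le C\min(x,x^{-1/2})$. Summing along the geometric sequence $x=\lambda/s_j$ gives
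$$\sum_js_j\ln^2(1+\lambda/s_j)\le C\lambda.$$
Thus (4) is at most $C(dTe^{-J}+\operatorname{tr}S)$.

**Stability.** By (1) and invariance under inversion, the map $S\mapsto(S^{-1}+I/T)^{-1}+s_jI$ does not increase $\mathsf d_1$. Fact 1.2 and compactness then show that $\mathcal C_j$ and $\mathcal C'_j$ are β-close.

Order eigenvalues decreasingly. Those of $X\vee Y$ dominate those of $X$ and of $Y$, so (2) gives
$$\sum_i|\ln\lambda_i(X)-\ln\lambda_i(Y)|\le\mathsf d_1(X,Y).$$
On both sets, $0\le\ln(\lambda_i/s_j)\le2J$. Hence
$$|F_j(X)-F_j(Y)|\le4J\,\mathsf d_1(X,Y).$$
In particular, the minimizers satisfy $F_j(X'_j)\le F_j(X_j)+4J\beta$.

Choose $Y\in\mathcal C_j$ with $\mathsf d_1(Y,X'_j)\le\beta$. By Fact 1.4,
$$\mathsf d_2(X_j,Y)^2\le F_j(Y)-F_j(X_j)\le8J\beta.$$
It follows that $\mathsf d_2(X_j,X'_j)\le\sqrt{8J\beta}+\beta\le4\sqrt{J\beta}$. Applying (1) to the inverses gives the bound $4J\sqrt\beta$. ∎

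### A.3 Proof of Proposition 2

Covering holds because $v^\top(I/T+\sum_jQ_j)v\le1+J\le2J$.

The matrix $X_j=Q_j^{-1}$ minimizes $\ln\det X$ subject to $X\succeq s_jI$ and $X\succeq S$ for some $S\in\mathcal C$. Raising the eigenvalues of any $S\in\mathcal C$ to at least $s_j$ gives a feasible point. So $X_j$ has at most $\sum_i\ln_+(\lambda_i(S)/s_j)$ eigenvalues above $es_j$. Now apply (4) to $(I/T+\sum_jQ_j)^{-1}$, using $\sum_js_j\ln_+(\lambda/s_j)\le C\lambda$. This proves the size bound.

For stability, let $X'_j\succeq S'\in\mathcal C'$, and choose $S\in\mathcal C$ with $\mathsf d_1(S,S')\le\beta$. Then
$$Y=X'_j-S'+(S\vee S')$$
is feasible for $\mathcal C$, and $\mathsf d_1(Y,X'_j)\le\beta$ by (1). This and the symmetric argument give
$$\ln\det Y\le\ln\det X'_j+\beta\le\ln\det X_j+2\beta.$$

First-order optimality of $Q_j$ gives $\operatorname{tr}(X_jY^{-1})\le d$. The log-eigenvalues $\ell_i$ of $X_jY^{-1}$ therefore satisfy
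$$\sum_i(e^{\ell_i}-1-\ell_i)\le2\beta\le1/5.$$
This forces $|\ell_i|\le1$, where each summand is at least $\ell_i^2/3$. Hence $\mathsf d_2(X_j,X'_j)\le\sqrt{6\beta}+\beta\le4\sqrt\beta$. Conclude with (1). ∎

## B Missing Proofs for the Mechanisms

### B.1 Proof of Theorem 1

Every $S\in\mathcal C(D)$ covers $K(D)/r(D)$. Vectors in that set therefore have squared norm at most $T(D)\le\hat T$. By Lemma 1, $\Sigma/16$ covers $K(D)$. In particular $\Sigma\succeq\Sigma_0(D)$, so the mechanism is well defined.

Given $(\hat T,\hat r)$, the output is $\mathcal N(\mu(D),\Sigma)$. The error bound follows from Lemma 1, since $\hat T\le eT(D)$, $\hat r\le er(D)$ and $de^{-J}\le1$.

For privacy, fix $D\sim D'$ and include $(\hat T,\hat r)$ in the output. We pass from its law on $D$ to its law on $D'$ in three steps.

1. Replace $\mu(D)$ by $\mu(D')$. Conditionally on the scalars, Proposition 1(b) applies.
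2. Replace $\mathcal C(D)$ by $\mathcal C(D')$. The covariance moves by at most $4J\sqrt\beta=\eta$ in $\mathsf d_2$, so Proposition 1(c) applies.
3. Replace the law of the scalars. Both $\ln T$ and $\ln r$ move by at most $\beta$. Such a shift changes the density of $\zeta_i$ by a factor at most $e^{\varepsilon/8}$ on the common support. The mass outside it is at most $e^{-\varepsilon/(32\beta)}\le\delta/8$. Compose the two scalars.

Each step has divergence at most $\delta/4$ at $\varepsilon/4$. The total divergence at $\varepsilon$ is at most $(1+e^{1/4}+e^{1/2})\delta/4<\delta$.

For the statement about $\mathsf{SS}_\beta$, take $r=1$ and let $\mathcal C(D)$ consist of the values at $D$ of all β-smooth bounds. With a public $T$, use this family and set $\hat T=T$ and $\hat r=1$. The output is then Gaussian, and the third step is unnecessary. ∎

### B.2 Proof of Theorem 2

By the Sherman–Morrison formula, adding or removing $(x,y)$ changes $\theta_D$ by
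$$\pm\frac{y-x^\top\theta_D}{1\pm x^\top H_D^{-1}x}\,H_D^{-1}x.\tag{5}$$
The coefficient has absolute value at most $2a(D)$. Hence $a(D')\le(1+2/\lambda)a(D)$ for neighbors. For each $x$, adding a suitable label $y=\pm1$ gives a coefficient of absolute value at least $1/2$. Proposition 1(a) now gives the lower bound.

For the upper bound, put $L_D=\Psi H_D^{-1}$ and
$$\mathcal P=\{P\succeq I/2:\ x^\top Px\le1\text{ for all }x\in\mathcal X\}.$$
This set is convex and compact. Take
$$\mathcal C(D)=\{L_DP^{-1}L_D^\top:P\in\mathcal P\},\qquad r(D)=2\sigma a(D).$$
The covering condition and the smoothness of $r$ follow from (5).

Let $H'=H+xx^\top$ and $P\in\mathcal P$. The relative eigenvalues of $H'PH'$ and $HPH$ are the squared singular values of
$$I+(P^{1/2}x)(P^{-1/2}H^{-1}x)^\top.$$
At most two singular values differ from one, and each differs by at most $\sqrt2/\lambda$. Thus $\mathsf d_1(HPH,H'PH')\le8/\lambda\le\beta$. Inversion and Fact 1.5 show that the family is β-smooth.

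If $S$ covers $L_D\mathcal X$, then $P=\frac12(I+L_D^\top S^{-1}L_D)$ belongs to $\mathcal P$ and satisfies $L_DP^{-1}L_D^\top\preceq2S$. So $T(D)\le2\Gamma(D)$, and Theorem 1 gives the error bound.

Finally, computing $T(D)$ is a semidefinite program. The set
$$\mathcal Q=\{Q\succ0:L_D^\top QL_D\preceq P\text{ for some }P\in\mathcal P\}$$
is convex, so we may use the selection of Proposition 2. ∎

## C Missing Proofs for the Lower Bound

We prove Theorem 3. Put
$$q=\lceil k/t\rceil,\qquad m=\lceil dqt/k\rceil,\qquad s=k/d.$$
Then $d\le m\le d^3$ and $qt\le k+t$.

### C.1 The sensitive directions

Choose $d\times k$ matrices $G_1,\dots,G_m$ with independent uniform entries $\pm1/\sqrt d$. Define $B(u)=m^{-1/2}\sum_iu_iG_i$, with columns $b_j(u)$.

For fixed unit vectors $x,y,u$, the variable $\sqrt m\,x^\top B(u)y$ is subgaussian with variance proxy $1/d$. Take a union bound over $1/6$-nets of the three spheres. For $qt$-sparse $u$, also sum over the at most $m^{qt}\le e^{3d}$ supports. This shows that some choice of the matrices satisfies
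$$\|B(u)\|\le C\|u\|/\sqrt d\ \text{ for all }u,\qquad\|B(u)\|\le C\|u\|/\sqrt m\ \text{ for }qt\text{-sparse }u.\tag{6}$$
Fix that choice. For $z,z'\in\{\pm1\}^m$ differing in at most $qt$ coordinates,
$$\|B(z)-B(z')\|\le C\sqrt s.\tag{7}$$

For uniform $z$, we have $\mathbb E\|b_j(z)\|^2=1$, and (6) bounds the variance by $C/d$. So $\|b_j(z)\|^2\ge1/2$ with probability at least $0.99$.

Call $z$ *good* if $\|B(z)\|_F^2\le100k$. By Markov's inequality, at least $99\%$ of the cube is good. Put $\Lambda=\max(1,\max_z\|B(z)\|)$.

### C.2 The statistic

Form a graph $G$ on $\{\pm1\}^m$ with vector-labelled edges.

- Join vertices differing in at most $q$ coordinates by an edge with label $0$.
- At each $z$, add loops with labels $\frac i{1000}b_j(z)$ for $1\le i\le1000$ and $1\le j\le k$.

Orient all edges arbitrarily. Choose an integer $\rho\ge3$ so large that
$$3\Lambda/\rho\le\sqrt s/t,\qquad se^{\rho/(3dt)}\ge\Lambda^2.\tag{8}$$
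Free groups are residually finite, so $G$ has a finite connected covering graph $\tilde G$ of girth greater than $200\rho$. Each of its edges $e$ inherits an orientation and a label $v_e$.

The universe is the edge set $E$ of $\tilde G$. For now, we allow all vectors in $\mathbb Z^E$ as databases and view them as flows. Fix a vertex $o$. A flow is *valid at $u$* if its boundary is $\mathbf 1_u-\mathbf 1_o$.

Joining neighboring valid flows by segments gives a metric graph $\mathcal G\subset\mathbb R^E$ that covers $\tilde G$. If two valid flows are within $\ell_1$-distance $200\rho$, their difference is supported on a forest and is therefore a single path. At these distances, the graph metric $\operatorname{dist}$ between valid flows equals their $\ell_1$-distance. Balls of radius $50\rho$ in $\mathcal G$ are isometrically embedded trees.

**A retraction onto $\mathcal G$.** Let $w(D)$ be the $\ell_1$-distance from $D$ to the valid flows, and suppose $w(D)\le3\rho$. The valid flows within $10\rho$ of $D$ span a subtree of $\mathcal G$. Maximizing over those flows $x$, define on this subtree
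$$\phi_D(y)=\max_x\big(\operatorname{dist}(y,x)-2\|D-x\|_1\big).$$
Along every geodesic, $\phi_D$ is convex with slopes $\pm1$. It therefore has a unique minimizer $\pi(D)$, and
$$\phi_D(y)=\phi_D(\pi(D))+\operatorname{dist}(y,\pi(D)).\tag{9}$$
Enlarging the subtree does not change the minimizer.

Let $x_0$ be a valid flow nearest to $D$. For any valid $x$ within $20\rho$ of $D$,
$$\operatorname{dist}(y,x)-2\|D-x\|_1\le\operatorname{dist}(y,x_0)+w(D)-\|D-x\|_1.$$
So flows with $\|D-x\|_1>3w(D)$ never attain the maximum. This has two consequences.

- If $D$ is valid, then $\pi(D)=D$.
- For neighbors $D,D'$, we may define $\phi_D$ and $\phi_{D'}$ using the same flows and the same tree. Then $|\phi_D-\phi_{D'}|\le2$. Adding the two instances of (9) gives $\operatorname{dist}(\pi(D),\pi(D'))\le2$.

It follows that $\|\pi(D)-D\|_1\le3w(D)$.

**Definition of $\mu$.** Let $F(x)=\sum_ex_ev_e$. Let $\omega(D)$ equal $1$ for $w(D)\le\rho$ and $0$ for $w(D)\ge2\rho$, and be linear in $w(D)$ between these values. Set
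$$\mu(D)=F\big(D+\omega(D)(\pi(D)-D)\big).$$
The preceding bounds show that $\mu$ has global sensitivity at most $13\Lambda$. It equals $F\circ\pi$ when $w(D)\le\rho$, and it equals $F$ on valid flows.

### C.3 A rule designed for one database

Let $D_0$ be valid at a vertex lying over a good $z$. Root the surrounding tree at $D_0$. Assign to each of its vertices the matrix $B(z)$ of the cube point below it, and interpolate linearly along edges.

For a point $y$ of the tree, let $y_a$ be the point at distance $a$ from $y$ toward the root, stopping at the root. Define
$$\bar B(y)=\frac1t\int_0^tB(y_a)\,da.$$
Its derivative away from the root is $(B(y)-B(y_t))/t$. By (7), $\bar B$ is $C\sqrt s/t$-Lipschitz. Also $\|\bar B(y)-B(y')\|\le C\sqrt s$ whenever $\operatorname{dist}(y,y')\le3$.

Let $\chi(D)$ decrease linearly from $1$ to $0$ as $\|D-D_0\|_1$ goes from $\rho/3$ to $2\rho/3$, and be constant outside that range. Put $W(D)=\chi(D)\bar B(\pi(D))$, taken to be zero when $\chi(D)=0$. For a large constant $C_0$, set
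$$A(D)=W(D)W(D)^\top+sI,\qquad S(D)=C_0\sigma^2e^{\|D-D_0\|_1/(dt)}A(D).$$
Then $\operatorname{tr}S(D_0)\le101C_0\sigma^2k$.

**Smoothness.** By (8), neighbors satisfy $\|W(D)-W(D')\|\le C\sqrt s/t$. Thus
$$\sqrt{u^\top A(D)u}=\|(W(D)^\top u,\sqrt s\,u)\|$$
changes by a factor at most $1+C/t$. The difference $A(D)-A(D')$ has rank at most $2k$. So at most $2k$ relative log-eigenvalues are nonzero, and each is $O(1/t)$. The exponential factor adds at most $1/t$ to either metric.

**Covering.** Suppose $\|D-D_0\|_1\le\rho/3$. Each increment of $\mu$ at $D$ is then a combination of labels near $\pi(D)$, with coefficients of total absolute value at most $2$. Each such label is a multiple, by a factor in $[0,1]$, of a vector within $C\sqrt s$ of a column of $W(D)$. Hence $\|A(D)^{-1/2}(\mu(D')-\mu(D))\|\le C$.

For all other $D$, (8) gives $S(D)\succeq C_0\sigma^2\Lambda^2I$, and the global sensitivity bound applies. This proves item 1.

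### C.4 Averaging an arbitrary mechanism

Fix a spanning tree of $\tilde G$, and let $x_u$ be the flow along it from $o$ to $u$. Let $\xi$ be a combination of the fundamental cycles with independent coefficients uniform on $\{-N,\dots,N\}$, where $N=\lceil3000/\varepsilon^2\rceil$.

Let $\mathcal V$ consist of all possible $x_u+\xi$ with $u$ over a good point. Only finitely many databases are used below. We translate them into $\mathbb Z_{\ge0}^E$ and restrict $\mu$ to actual databases. This preserves item 1.

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with error at most $R^2$ on $\mathcal V$, where $R>0$. Let $\tilde\nu_u$ be the law of
$$\mathcal M(x_u+\xi)-\mu(x_u+\xi).$$

Consider an edge $e$ from $u$ to $u'$. The flow $x_u+\mathbf 1_e-x_{u'}$ is zero or, up to sign, a fundamental cycle. Hence $x_u+\mathbf 1_e+\xi$ and $x_{u'}+\xi$ are within total variation $1/N$. By privacy, $\tilde\nu_u$ and the translate $\tilde\nu_{u'}+v_e$ are $(\varepsilon,\delta')$-indistinguishable in both directions, with $\delta'=\varepsilon^2/500$.

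Let $\nu_z$ be the average of $\tilde\nu_u$ over the vertices $u$ above $z$. Each edge of $G$ lifts to a bijection between fibers. We conclude that:

- $\nu_z$ and $\nu_{z'}$ are $(\varepsilon,\delta')$-indistinguishable if $z,z'$ differ in at most $q$ coordinates;
- $\nu_z$ and $\nu_z+\frac i{1000}b_j(z)$ are $(\varepsilon,\delta')$-indistinguishable;
- $\nu_z$ has second moment at most $R^2$ if $z$ is good.

### C.5 The noise cannot follow the directions

Draw $z$ uniformly and then $x\sim\nu_z$.

**The noise is large along $B(z)$.** Fix $z$ and $j$ with $b=b_j(z)\ne0$, and put $n=\lfloor1/\varepsilon\rfloor$. Consider the slab
$$\{x:|\langle b,x\rangle|<n\|b\|^2/2000\}.$$
Its $1000$ translates by $\frac{ni}{1000}b$ are disjoint, so one has mass at most $1/1000$. Applying the shift relation $n$ times bounds the mass of the slab by $e/1000+en\delta'<0.01$.

Thus, for each $j$, $|\langle b_j(z),x\rangle|\ge1/(8000\varepsilon)$ with probability at least $0.98$. By Markov's inequality, this holds for at least half the indices with probability at least $0.96$. For a small constant $c$, the event
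$$\mathcal E=\{(z,x):\ \|x\|\le10R,\ \|B(z)^\top x\|^2\ge ck/\varepsilon^2\}$$
therefore has probability at least $0.94$.

**For a fixed $x$, this event is rare.** Write $B(z)^\top x=Mz$. The matrix $M$ has $k$ rows, and $\|M\|\le C\|x\|/\sqrt d$ by (6). For a standard Gaussian $g\in\mathbb R^k$ and $a=1/(4\|M\|^2)$,
$$\mathbb E_ze^{a\|Mz\|^2}=\mathbb E_g\mathbb E_ze^{\sqrt{2a}\langle M^\top g,z\rangle}\le\mathbb E_ge^{a\|M^\top g\|^2}\le2^{k/2}.$$
So every section $\{z:(z,x)\in\mathcal E\}$ has uniform measure at most
$$\alpha=2^{k/2}\exp\big(-ckd/(\varepsilon^2R^2)\big).\tag{10}$$

**Privacy prevents concentration on rare sets.** Let $\psi(z,\cdot)$ be the square root of the density of $\nu_z$ with respect to a common dominating measure. In the product $L^2$ space with uniform $z$, we have $\|\psi\|=1$.

Every $(\varepsilon,\delta')$-indistinguishable pair is a post-processing of the pair that reveals its bit with probability $\delta'$ and otherwise applies $\varepsilon$-randomized response [23]. Its Hellinger affinity is thus at least $(1-\delta')/\cosh(\varepsilon/2)$. For $z,z'$ differing in at most $q$ coordinates, this gives
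$$\|\psi(z,\cdot)-\psi(z',\cdot)\|^2\le\varepsilon^2/4+2\delta'\le0.26\,\varepsilon^2.$$

Let $U_\tau$ be the noise operator on $z$, which multiplies Fourier level $i$ by $e^{-\tau i}$. At time $\tau_0=q/m$, it flips a binomial number $Y$ of coordinates with mean at most $q/2$. Hence $\mathbb E\lceil Y/q\rceil^2\le3$, and the triangle inequality gives
$$1-\langle\psi,U_{\tau_0}\psi\rangle\le0.39\,\varepsilon^2.$$
The left side is a concave function of time that vanishes at zero. For $\tau=\tau_0/\varepsilon^2$, we obtain $\|U_{\tau/2}\psi\|^2\ge0.61$. Therefore
$$\|U_{\tau/2}(\psi\mathbf 1_{\mathcal E})\|\ge\sqrt{0.61}-\sqrt{0.06}>\tfrac12.$$

Hypercontractivity [24] states that $\|U_{\tau/2}f\|_2\le\|f\|_{1+e^{-\tau}}$. If $f$ is supported on a set of measure at most $\alpha$, Hölder's inequality bounds this by $\alpha^{\tanh(\tau/2)/2}\|f\|_2$. Apply this for each $x$ and integrate. We get $\alpha^{\tanh(\tau/2)/2}\ge1/2$, so
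$$\ln(1/\alpha)\le C(1+1/\tau)\le C(1+dt\varepsilon^2/k).$$

Combining this with (10) gives $kd/(\varepsilon^2R^2)\le C(k+dt\varepsilon^2/k)$. That is,
$$R^2\ge c\min\Big\{\frac d{\varepsilon^2},\ \frac{k^2}{t\varepsilon^4}\Big\},$$
which is item 2. ∎
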